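# CERTIFY FROM FRESH DRAWS: EXACT OPTIMALITY AND THE LIMITS OF BRANCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen generator passes a binary verifier with a probability $Q$ that depends on a random evidence ordering, and a service must certify $\mathbb EQ>p$. An auditor can spend each verifier call on a fresh ordering or return to orderings that look uncertain. We prove that returning never helps, for any ordering law and at any budget. For each law, an explicit mean-preserving rule converts fresh bits, one for one, into the transcript of any adaptive procedure. Hence the randomized binomial test is uniformly most powerful among all adaptive designs, and the classical optimality of Wald's test and of the sample mean extends to those designs without loss. The reduction also determines, up to overshoot, the cost of certification with an untrusted confidence score. We then let the auditor branch from any prefix of any earlier generation. The exact reduction fails with three stages of randomness. Nevertheless, branching on verifier bits improves the information rate by at most an absolute constant, whatever the generator, horizon, and target. Three-valued verifiers and shared seeds each permit unbounded savings.

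## 1 INTRODUCTION

The failures of a reliable generator may be concentrated on a few evidence orderings. One failure is then a strong clue about where the remaining uncertainty lies, and an auditor is tempted to resample that ordering or branch from the failed generation. Variance-optimal allocation and multilevel splitting both encourage this.

Anonymous (2027) recommends certifying fresh-draw success with one verifier bit per fresh ordering. That paper shows that nonlinear score means protect a different event, and it proves a minimax bound for the direct test. The bound comes from laws with $Q\in\{0,1\}$, where a second call on an ordering only repeats the first. It leaves open whether the recommendation wastes calls on the heterogeneous laws that motivate an ordering audit.

We settle this against a strong competitor. It may be designed with full knowledge of the true law, and it may revisit, interleave, and stop adaptively. Its only obligation is that its certificate remain valid under every law.

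There are two main results. Theorem 1 shows that a procedure using only fresh orderings reproduces the competitor's joint distribution of output and cost exactly, and inherits all of its distribution-free guarantees. No constant factor, asymptotic regime, or loss function is involved. Theorem 2 treats arbitrary trees of rollouts, such as tasks, then orderings, then token prefixes. It bounds the value of branching by one absolute constant, even as the horizon grows and the failure probability tends to zero. Three counterexamples show where these conclusions end.

## 2 TARGET, ACCESS MODEL, AND RELATED GUARANTEES

We use the bits-only model of Anonymous (2027, Appendix I). Orderings have hidden success probabilities $Q_1,Q_2,\ldots$, iid from a Borel law $P$ on $[0,1]$ with mean $m$. A *call* names an index $i$ and returns a conditionally independent $\mathrm{Ber}(Q_i)$ bit. A *procedure* chooses its calls, its stopping time, and its output from past bits and a private seed. Its cost $N$ is the number of calls. It is *fresh* if it never repeats an index, in which case it sees iid $\mathrm{Ber}(m)$ bits.

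Fix $p,\alpha\in(0,1)$. A procedure is *$\alpha$-valid* if it accepts with probability at most $\alpha$ under every law with mean at most $p$. Write

$$A=\log(1/\alpha),\qquad d(a,b)=\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)).\tag{1}$$

The *direct gate* reads fresh bits $X_j$ and accepts when

$$\frac1{1-p}\int_p^1\prod_{j\le n}\Big(\frac\theta p\Big)^{X_j}\Big(\frac{1-\theta}{1-p}\Big)^{1-X_j}d\theta\ \ge\ \frac1\alpha.\tag{2}$$

It is $\alpha$-valid by Ville's inequality.

Table 1 sorts earlier results by the competitors they exclude.

Table 1: Optimality statements by comparison class.

| Work | Target and competitors | Guarantee |
|---|---|---|
| Cochran (1977) | Mean; sample averages at fixed depth | Best depth for variance |
| Dagum et al. (2000); Narayanan et al. (2024) | Mean; iid draws, or whole blocks at unit cost | Every instance, up to constants |
| Lee & Valiant (2021) | Fraction of high-bias coins under a gap promise; adaptive revisits | Worst case, up to constants |
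| Nguyen (2026) | Nonlinear nested means; adaptive revisits | Minimax rates |
| Anonymous (2027) | Mean; adaptive revisits | Worst case over a mean class |
| Theorem 1 | Mean; adaptive revisits | Every instance and loss, exactly |
| Theorem 2 | Mean; adaptive branching at any depth | Every instance, up to a constant |

The closest structural precedent is the generalized divide-and-color model of Steif & Tykesson (2017), which copies one iid bit across each block of a random partition. Their Theorem 3.16 shows that, at mean $1/2$, exchangeable partitions produce exactly the exchangeable sequences that are symmetric in 0 and 1. Our rule lets the decision to copy depend on the bit. This reaches every exchangeable law at every mean.

Reuse can pay in other cost models. Costly roots can favor several rollouts per root (*Rollout Reuse*, 2026), and stratifying a fixed benchmark removes between-question variance (Sarkar & Baichoo, 2026). We count verifier calls only. Finite populations are discussed in Section 3.1.

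## 3 EXACT OPTIMALITY OF FRESH ORDERINGS

**Theorem 1 (Reduction to fresh draws).** *Let $P$ have mean $m\in(0,1)$. There are laws $(P_\theta)_{\theta\in[0,1]}$ on $[0,1]$ with*

$$P_m=P,\qquad \mathbb E_{P_\theta}Q=\theta,\qquad \operatorname{Var}_{P_\theta}Q=\frac{\theta(1-\theta)}{m(1-m)}\operatorname{Var}_PQ,\tag{3}$$

*that have the following property. For every procedure $\mathcal A$ there is a fresh procedure $\mathcal A^\circ$ such that, for every $\theta$ and every ordering law with mean $\theta$, the output and cost of $\mathcal A^\circ$ have the same joint distribution as those of $\mathcal A$ under $P_\theta$.*

Thus $\mathcal A^\circ$ performs exactly as $\mathcal A$ does at $P$. It also inherits any guarantee about the mean that $\mathcal A$ has under all laws, including validity, coverage, and unbiasedness. This is a sequential comparison of experiments in the sense of Blackwell (1953). By (3), it applies even to procedures that are promised the true intraclass correlation $\operatorname{Var}_P(Q)/[m(1-m)]$.

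The construction is short. Write $P$ as a mixture of mean-$m$ laws on two points $x\le m\le y$. Each simulated ordering draws its own pair $(x,y)$ and answers each call as follows.

> Read one fresh bit. Flag it with probability $(m-x)/m$ if it is 1, and with probability $(y-m)/(1-m)$ if it is 0. If it is unflagged, return it. Otherwise return the first flagged bit that this ordering received.

For every input bias $\theta$, the answers form a mixture of iid sequences with mean $\theta$. At $\theta=m$, the mixing law is $P$. Appendix A proves this and the consequences below.

**Corollary 1 (Optimality over all adaptive designs).** *Let $P$ be any law with mean $m\in(p,1)$.*

1. *Among $\alpha$-valid procedures with $N\le n$, the randomized one-sided binomial test on $n$ fresh bits has the greatest power at $P$. It is therefore uniformly most powerful.*
2. *Suppose a sequential probability ratio test of $\mathrm{Ber}(p)$ against $\mathrm{Ber}(m)$ has error probabilities $\alpha$ and $\beta$. It minimizes $\mathbb E_PN$ among $\alpha$-valid procedures that have power at least $1-\beta$ at $P$ and finite expected cost under every law.*
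3. *Every $\alpha$-valid procedure with power one at $P$ has $\mathbb E_PN\ge A/d(m,p)$. The direct gate attains this bound up to a factor $1+o(1)$ as $\alpha\downarrow0$.*
4. *If $N$ is bounded and $\widehat m$ is unbiased under every law, then $\operatorname{Var}_P(\widehat m)\,\mathbb E_PN\ge m(1-m)$. The fresh sample mean attains equality.*

### 3.1 Finite ordering sets

Suppose there are $M$ named orderings and the target is $M^{-1}\sum_iQ_i>p$. Consider a procedure with $N\le n$ that is $\alpha$-valid for every table $(Q_1,\ldots,Q_M)$. Take $\delta\in(0,1-\alpha)$ such that $p'=p-\sqrt{\log(1/\delta)/(2M)}>0$.

By Hoeffding's inequality, a table drawn iid from $P_{p'}$ is in the null with probability at least $1-\delta$. So $\mathcal A^\circ$ has level $\alpha+\delta$ at $\mathrm{Ber}(p')$. For $m>p$, the procedure's average power over tables drawn iid from $P$ is therefore at most the power at $m$ of the level-$(\alpha+\delta)$ binomial test of $p'$. Finiteness is worth at most a threshold shift of order $M^{-1/2}$.

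### 3.2 Untrusted confidence scores

Now let every ordering display a free score $S_i$, with the pairs $(S_i,Q_i)$ iid. The score takes finitely many values, with known probabilities $w_s>0$. Validity is required for all conditional laws of $Q$ given $S$, so no calibration is assumed.

Consider an instance with $m_s=\mathbb E[Q\mid S=s]\in(0,1)$ and $m>p$. There are unique $\Gamma>0$ and $p_s\in(0,m_s)$ such that

$$d(m_s,p_s)=\Gamma\ \text{ for every }s,\qquad \sum_sw_sp_s=p.\tag{4}$$

**Corollary 2 (The value of a score).** *The least expected cost $T$ at this instance, among $\alpha$-valid procedures that have power one there, satisfies*

$$\frac A\Gamma\le T\le\frac{A+\max_s\log(m_s/p_s)}\Gamma.\tag{5}$$

*The upper bound is achieved without revisiting an ordering.*

For Bernoulli arms, the equal-divergence solution (4) belongs to the theory of sequential design and half-space identification (Chernoff, 1959; Juneja & Krishnasamy, 2019). The new point is that it stays optimal under arbitrary hidden heterogeneity and revisits. A score matters only through its frequencies and its calibration curve $s\mapsto m_s$.

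## 4 BRANCHING AT ARBITRARY DEPTH

A *generator* of horizon $H$ is a law $G$ on trajectories $y\in\mathcal Y^H$, with $\mathcal Y$ countable, together with a verifier $g:\mathcal Y^H\to\{0,1\}$. Its mean is $m=\mathbb E_Gg$.

A *branching call* keeps the first $h<H$ symbols of an earlier trajectory, redraws the rest from the conditional law of $G$, and returns the verifier bit. Taking $h=0$ gives a fresh draw. The procedure refers to trajectories by index and sees only verifier bits. Validity is required over all generators of horizon $H$ with mean at most $p$.

**Theorem 2 (Uniform bound on the value of branching).** *There is an absolute constant $C$ with the following property. Let $G$ be any generator, of any horizon, with mean $m\in(p,1)$. Put*

$$\lambda=\log\frac{m(1-p)}{p(1-m)},\qquad K=\min\Big\{C\,d(m,p),\ \frac{\lambda^2}8,\ \log\frac mp\Big\}.\tag{6}$$

*Every $\alpha$-valid branching procedure with power at least $1-\beta>\alpha$ at $G$ satisfies*

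$$\mathbb E_GN\ \ge\ \frac{d(1-\beta,\alpha)}K.\tag{7}$$

Taking $\beta=0$ shows that, as $\alpha\downarrow0$, the direct gate is within a factor $C$ of every power-one branching procedure on every generator.

The last two terms in (6) are elementary. At $m=.805$ and $p=.8$, the running example of Anonymous (2027), they limit the gain in information rate to a factor below 1.6. They do not give a uniform bound, because $\lambda^2/(8d(m,p))\to1/[4m(1-m)]$ as $p\uparrow m$. The substance of the theorem is the first term. It covers rare failures and narrow margins, where multilevel splitting is most attractive (Glasserman et al., 1999).

The proof constructs a null generator that agrees with $G$ after any prefix at which the probability of the rarer outcome has doubled. Exploring such a prefix then reveals nothing. The two generators differ in how often these prefixes occur, but a small subtree containing only the common outcome carries almost no information about that frequency. An amortized decomposition reduces every adaptive rollout tree to such subtrees. Appendix B gives the argument.

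## 5 CONTROLLED COUNTEREXAMPLES

The first example shows that binary outcomes are essential.

**Proposition 1 (Three outcomes).** *Let the verifier take values in $\{0,\frac12,1\}$. For each $n$, there are an instance and a bounded-cost estimator of the mean, unbiased under every law, whose variance times expected cost at that instance is at most $1/(2n^2)$. Every fresh estimator that is unbiased under every law and has bounded cost has product at least $1/(4n)$ there.*

The second shows that nesting is essential. In a *crossed* design, the bit is a function $f(\pi,\xi)$ of an ordering and an independent decoding seed. Any drawn ordering may be paired with any drawn seed.

**Proposition 2 (Shared seeds).** *There is a crossed instance with mean $1/2$ such that, for each $p=1/2-\Delta$, an $\alpha$-valid procedure attains power $1-\alpha$ with $3\lceil8\log(4/\alpha)/\Delta\rceil+1$ calls. For fixed $\alpha<1/2$, fresh procedures need $\Omega(\Delta^{-2})$ expected calls as $\Delta\downarrow0$.*

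The third explains why Theorem 2 needs its own proof. A *one-for-one simulator* for $G$ is a rule that answers the $j$th branching call from private randomness and the first $j$ bits of an input stream. For each $\theta\in[0,1]$, on iid $\mathrm{Ber}(\theta)$ input, it must reproduce some generator $G_\theta$ of mean $\theta$, with $G_m=G$.

**Proposition 3 (Three stages).** *Some generator of horizon three has no one-for-one simulator.*

Appendix C proves all three.

## 6 DISCUSSION AND CONCLUSION

For distribution-free certification from verifier bits, depth one is exactly optimal on every ordering law. Repeated calls are useful for measuring heterogeneity, but that measurement cannot make the certificate cheaper. For deeper rollout trees, the possible gain is bounded independently of the generator.

Unbounded savings therefore need another resource, such as a visible score, a graded verifier, or randomness shared across prefixes. A confidence score can save calls by directing the sampling, and (4) gives the resulting rate.

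We have not optimized $C$, and we do not know whether Theorem 2 holds with $C=1$. Proposition 3 excludes a proof by one-for-one simulation but does not refute that inequality.

## REPRODUCIBILITY STATEMENT

All results are analytical. The appendices prove them from standard inequalities and the classical testing theorems cited there.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

## A THE EXACT REDUCTION AND ITS CONSEQUENCES

### A.1 Construction

*Proof of Theorem 1.* We start from the two-point decomposition used in Skorokhod embedding (Kallenberg, 2002, Chapter 14). Let $c=\mathbb E(Q-m)^+=\mathbb E(m-Q)^+$, and draw $(x,y)$ from

$$P(\{m\})\,\delta_{(m,m)}+c^{-1}(y-x)\mathbf 1\{x<m<y\}\,P(dx)P(dy).$$

Omit the second term if $c=0$. Given $x<y$, place mass $(m-x)/(y-x)$ at $y$ and mass $(y-m)/(y-x)$ at $x$. Integrating the first mass over $x$ returns $P$ on $(m,1]$, and integrating the second over $y$ returns $P$ on $[0,m)$. Hence the display is a probability law, and the mixture of these two-point laws is $P$.

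Put $u_1=(m-x)/m$ and $u_0=(y-m)/(1-m)$, both in $[0,1]$. Apply the rule of Section 3 to iid $\mathrm{Ber}(\theta)$ inputs, and condition on $(x,y)$. Let $J_t$ be the $t$th input if it is unflagged, and $*$ otherwise. The $J_t$ are iid, with

$$\mathbb P(J_t=1)=\theta(1-u_1),\qquad \mathbb P(J_t=*)=D_\theta:=\theta u_1+(1-\theta)u_0.$$

Suppose $D_\theta>0$. Given the whole sequence $(J_t)$, the flagged inputs are iid $\mathrm{Ber}(\theta u_1/D_\theta)$. The first of them, $F$, is therefore independent of $(J_t)$. The $t$th answer is $\mathbf 1\{J_t=1\}+F\,\mathbf 1\{J_t=*\}$. Given $F$, the answers are thus iid Bernoulli with parameter

$$Q_\theta=\theta(1-u_1)+D_\theta F.\tag{8}$$

If $D_\theta=0$, the answers equal the inputs and we set $Q_\theta=\theta$. In either case,

$$\mathbb E[Q_\theta\mid x,y]=\theta,\qquad \operatorname{Var}(Q_\theta\mid x,y)=\theta(1-\theta)u_0u_1.$$

Let $P_\theta$ be the unconditional law of $Q_\theta$. At $\theta=m$ and $x<y$, Eq. (8) reads $Q_m=x+(y-x)F$, with $\mathbb P(F=1)=(m-x)/(y-x)$. So $P_m=P$, and (3) follows.

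Define $\mathcal A^\circ$ to run $\mathcal A$, keeping an independent copy of the rule for each index. When $\mathcal A$ calls index $i$, draw one fresh bit and pass it to copy $i$. The index is chosen before the bit is read, so the run has the same law as if each copy had its own independent $\mathrm{Ber}(\theta)$ stream. By (8), that is a run of $\mathcal A$ under $P_\theta$. Each simulated call uses exactly one real call. □

### A.2 Testing and estimation

We use the usual change of measure (Wald, 1945) in the following form.

**Lemma 1.** *Consider an $\alpha$-valid procedure with power at least $1-\beta>\alpha$ under $\mathbb P$, and a null law $\mathbb P'$. Suppose that, for every $n$, some record determining the seed and the first $N\wedge n$ answers has $\mathrm{KL}(\mathbb P\|\mathbb P')\le K\,\mathbb E(N\wedge n)$. Then $K\,\mathbb EN\ge d(1-\beta,\alpha)$.*

*Proof.* Let $E_n$ be the event of acceptance within $n$ calls. For large $n$, we have $\mathbb P(E_n)>\alpha\ge\mathbb P'(E_n)$. Data processing and monotonicity give $K\,\mathbb EN\ge d(\mathbb P(E_n),\alpha)$. Let $n\to\infty$. □

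*Proof of Corollary 1.* Replace each competitor by its fresh version. Its power, variance, and cost at $P$ are unchanged, and it is valid or unbiased on Bernoulli streams whenever the original was so under all laws.

Part 1 is now the Neyman–Pearson lemma. The binomial test is the same for every $m>p$ and is valid for all means at most $p$.

Part 2 is the theorem of Wald & Wolfowitz (1948): a sequential probability ratio test minimizes both expected sample sizes among tests that have finite expected sample sizes and no larger error probabilities. Monotone coupling shows that this test is valid for all means at most $p$.

The lower bound in Part 3 is Lemma 1 with $K=d(m,p)$. For the upper bound, restrict the integral in (2) to a compact interval $I\subset(p,1)$ around $m$. By Jensen's inequality, the logarithm of the left side is at least $\log(|I|/(1-p))$ plus a random walk with bounded increments. Its drift $d_I$ tends to $d(m,p)$ as $I$ shrinks. For small $I$, Wald's identity gives $\mathbb EN\le(A+O_I(1))/d_I$. Let $\alpha\downarrow0$, then shrink $I$.

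Part 4 is the sequential information inequality (Wolfowitz, 1947). We recall the proof for iid observations $X_j$ with finitely many values. Tilt their law by $e^{tX}$ and differentiate $\mathbb E_t\widehat m=\mathbb E_tX$ at zero. This gives

$$\operatorname{Cov}\Big(\widehat m,\sum_{j\le N}(X_j-m)\Big)=\operatorname{Var}X.$$

The sum has variance $\operatorname{Var}(X)\,\mathbb EN$. Cauchy–Schwarz yields

$$\operatorname{Var}(\widehat m)\,\mathbb EN\ge\operatorname{Var}X,\tag{9}$$

and $\operatorname{Var}X=m(1-m)$ for a bit. □

*Proof of Corollary 2.* The root $p_s\le m_s$ of $d(m_s,p_s)=\Gamma$ decreases continuously and strictly from $m_s$ to 0 as $\Gamma$ grows. Hence (4) has a unique solution.

For the lower bound, treat the score sequence as part of the seed. Apply the rule of Theorem 1 to each conditional law of $Q$ given $S=s$. Inputs of bias $m_s$ simulate the instance. Inputs of bias $p_s$ simulate a law of mean $p$ with the same score frequencies. Every input contributes divergence $\Gamma$, so Lemma 1 applies with $K=\Gamma$.

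For the upper bound, put $b_s=(m_s-p_s)/[p_s(1-p_s)]$. Choose $s$ with probability $cw_s/b_s$, where $c$ normalizes, and call an unused ordering with that score. Multiply the current wealth, initially 1, by $1+b_s(X-p_s)$. This factor is the likelihood ratio of $\mathrm{Ber}(m_s)$ to $\mathrm{Ber}(p_s)$.

Under a null with conditional means $\mu_s$, the factor has mean $1+c\sum_sw_s(\mu_s-p_s)\le1$. Accepting when wealth reaches $1/\alpha$ is therefore valid. At the instance, the log factors are iid with mean $\Gamma$ and are at most $\max_s\log(m_s/p_s)$. Wald's identity at $N\wedge n$ and monotone convergence give (5). □

## B PROOF OF THE BRANCHING BOUND

For each term in (6), we construct a generator $G'$ of mean $p$ and verify the hypothesis of Lemma 1. We may disclose hidden symbols in the record, although the procedure does not use them. The symbol $\lesssim$ hides only absolute constants. Define

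$$\psi(z)=z-1-\log z,\qquad \Phi(s)=\min\{s^2,|s|\}.$$

Then $\psi(e^s)\ge\Phi(s)/e$ for all $s$, and $\psi(e^s)\lesssim\Phi(s)$ for $s\le3$. For discrete laws with the same support,

$$\mathrm{KL}(\mu\|\mu')=\sum_o\mu(o)\,\psi\big(\mu'(o)/\mu(o)\big).\tag{10}$$

### B.1 Two elementary nulls

First take $G'\propto e^{-\lambda g}G$, which has mean $p$, and disclose every trajectory. A call from prefix $v$ contributes divergence

$$\lambda\,\mathbb E[g\mid v]+\log\mathbb E[e^{-\lambda g}\mid v]\le\min\{\lambda^2/8,\lambda\},\tag{11}$$

by Hoeffding's lemma and $0\le g\le1$. This proves the second term of (6).

Next take $G'=(p/m)G+(1-p/m)\delta_{y^*}$, where $y^*$ is a failing trajectory that begins with a new symbol. Disclose every trajectory. Under $G$, a call with $h=0$ contributes $\log(m/p)$ and any other call contributes zero. This proves the third term.

It remains to obtain a rate $\lesssim d(m,p)$. Call the rarer outcome under $G$ a *mark*, choosing failure if $m=1/2$. Let $\varepsilon=\min\{m,1-m\}$ be its probability, and let $r\varepsilon$ be its probability at mean $p$. The two nulls above cover the following cases.

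*Case $\varepsilon>1/24$.* We have $d(m,p)=m\lambda+\log(1-m+me^{-\lambda})$. As a function of $\lambda\ge0$, this has value and slope zero at the origin, and second derivative at least $m(1-m)e^{-\lambda}$. Thus $d(m,p)\ge m(1-m)\psi(e^{-\lambda})\gtrsim\Phi(\lambda)$, and (11) suffices.

*Case $r\ge3/2$.* Here the mark is failure and $m\ge1/2$. Since $m\log(m/p)\ge m-p=\varepsilon(r-1)$,

$$d(m,p)=m\log\frac mp-\varepsilon\log r\ \ge\ m\Big(1-\frac{\log r}{r-1}\Big)\log\frac mp\ \ge\ \frac1{11}\log\frac mp.$$

From now on, $\varepsilon\le1/24$ and $0<r<3/2$.

### B.2 The main null

Consider only prefixes of positive probability, and let $q(v)=G(\text{mark}\mid v)$. A prefix is *hot* if it, or a prefix of it, has $q\ge2\varepsilon$. Otherwise it is *cold*. The empty prefix is cold, and every marked trajectory is hot.

Let $\eta$ be the probability of a hot trajectory. Conditioning on the first hot prefix gives $\varepsilon\ge2\varepsilon\eta$, so $\eta\le1/2$. Define

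$$\frac{G'(y)}{G(y)}=\begin{cases}r,&y\text{ hot},\\ c:=(1-r\eta)/(1-\eta),&y\text{ cold}.\end{cases}\tag{12}$$

The number $c$ lies between $1$ and $2-r$. So $G'$ is a probability law with the same support as $G$. Its mark probability is $r\varepsilon$, and hence its mean is $p$.

Put $L(v)=G'(v)/G(v)$, which lies between $r$ and $c$. Let

$$\rho_v=r/L(v),\qquad \kappa=|\log(r/c)|,\qquad \bar\kappa=\min\{\kappa,1\}.$$

After a hot prefix the two generators have identical transitions, and $\rho_v=1$. For every prefix, $G'(\text{mark}\mid v)=\rho_vq(v)$, and

$$\rho_v\le3,\qquad|\log\rho_v|\le\kappa,\qquad|1-\rho_v|\le2\bar\kappa.\tag{13}$$

Also $|\log(2-r)|\le2|\log r|$ on $(0,3/2)$, so $\kappa\le3|\log r|$. By (10),

$$\varepsilon\,\Phi(\kappa)\lesssim\varepsilon\,\psi(r)\le d(m,p).\tag{14}$$

It suffices to prove a divergence rate $\lesssim\varepsilon\Phi(\kappa)$.

### B.3 Small subtrees without marks

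A *shape* $T$ is a finite rooted tree with root at some depth $h$ and all leaves at depth $H$. Label its root by a prefix $v$ of length $h$, and generate children independently from their parents using $G$. Let $Z_v(T)$ be the probability that no leaf is marked. Primes denote the same quantities under $G'$. Set

$$k=\lfloor1/(12\varepsilon)\rfloor,\qquad\text{so that }k\ge2\text{ and }k\ge1/(24\varepsilon).$$

**Lemma 2.** *Let $T$ have $n\le k$ leaves. If $v$ is hot, then $Z'_v(T)=Z_v(T)$. If $v$ is cold, then*

$$Z_v(T)\ge\frac56,\qquad Z'_v(T)\ge\frac12,\qquad\Big|\log\frac{Z'_v(T)}{Z_v(T)}\Big|\le8\bar\kappa\varepsilon n.\tag{15}$$

*Proof.* The hot case is immediate. Write $Y=1-Z$. For cold $v$, union bounds give $Y_v\le2\varepsilon n\le1/6$ and $Y'_v\le6\varepsilon n\le1/2$. We claim that, for every $v$,

$$Y'_v=\rho_vY_v+(1-\rho_v)R\quad\text{for some }R\in[0,6\varepsilon^2n^2].\tag{16}$$

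Induct on the number of nodes. If $v$ is hot, or is a cold leaf, take $R=0$. Otherwise there are two cases.

*The root has one child.* Multiply the identity for each possible child label $w$ by $L(w)$, and average under $G(w\mid v)$. Since $L(v)G'(w\mid v)=G(w\mid v)L(w)$, this gives

$$L(v)Y'_v=rY_v+\sum_wG(w\mid v)\,(L(w)-r)\,R_w.$$

The numbers $L(w)-r$ have a common sign and average to $L(v)-r$. So the sum equals $(L(v)-r)R$ for some $R$ in the required interval. This step does not enlarge the interval, which is why the horizon does not enter the bound.

*The root has several children.* Split $T$ into two smaller shapes that share only the root, with $n_1+n_2=n$ leaves. Then $Y=Y_1+Y_2-Y_1Y_2$, and likewise for $Y'$. Substituting the two inductive identities gives (16) with

$$R=R_1(1-Y'_2)+R_2(1-\rho_vY_1)+\rho_vY_1Y_2.$$

Since $\rho_vY_1\le1/2$, we have

$$0\le R\le6\varepsilon^2(n_1^2+n_2^2)+12\varepsilon^2n_1n_2=6\varepsilon^2n^2.$$

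This proves (16). For cold $v$, both $R$ and $Y_v$ lie in $[0,2\varepsilon n]$. Hence, by (13),

$$|Z'_v-Z_v|=|1-\rho_v|\,|R-Y_v|\le4\bar\kappa\varepsilon n.$$

Both probabilities are at least $1/2$, which gives (15). □

### B.4 Adaptive disclosure

The calls build a tree. Each call attaches a new path of nodes to an existing node, and each node is labelled by its prefix. We maintain an ancestor-closed set of *disclosed* nodes, initially the root. A *component* is a connected component of the undisclosed nodes. Its *anchor* is the disclosed parent of its top node. A component and its anchor form a shape.

The record contains the seed, all verifier bits, and the following disclosures. They occur only when the newest leaf lies in a component with a cold anchor.

1. If that leaf is marked, disclose its whole path.
2. If it is unmarked and the component now has $k$ leaves, perform a *split*. Disclose the path from the top node that always enters a child with the most leaves, breaking ties by creation order.

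The path in a split is a heavy path (Sleator & Tarjan, 1983), so every component it leaves behind has at most $k/2$ leaves. By induction, before every call, each cold-anchored component has fewer than $k$ leaves, all unmarked.

Calls and disclosure decisions depend only on the record. Given the record, the probability of a labelling is thus proportional to the product of its transition probabilities, restricted to labellings consistent with the observations. This product factors over components. Under either generator, the components are therefore conditionally independent, and each is generated from its anchor conditionally on its own bits.

*Likelihood of a disclosed path.* Let $T$ be the shape of a component with cold anchor $v$, just before a call into it or a split of it. For a call that creates a new component, read $Z_v(T)=Z'_v(T)=1$.

Take a marked trajectory $y$ in the case of a call, or an unmarked one in the case of a split. The conditional probability of disclosing $y$ is

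$$\frac{G(y\mid v)\,W(y)}{Z_v(T)},\qquad W(y)=\prod_iZ_{v_i}(T_i).\tag{17}$$

Here the $T_i$ are the shapes left hanging from the disclosed path, and their anchors $v_i$ are prefixes of $y$. They have at most $k$ leaves in total. The same formula holds under $G'$, with the same support.

Let $s(y)$ be the logarithm of the ratio of the $G'$-probability to the $G$-probability. Lemma 2 and $8\varepsilon k\le2/3$ give

$$\Big|s(y)-\log\frac{L(y)}{L(v)}\Big|\le\frac43\bar\kappa,\qquad\text{and hence}\qquad|s(y)|\le3\kappa.\tag{18}$$

*Divergence of a call.* A call into a hot-anchored component contributes zero. For a cold anchor, let $b$ and $b'$ be the two conditional probabilities of a mark. By (15) and (17),

$$b\le3\varepsilon,\qquad b'\le12\varepsilon\le1/2.$$

For marked $y$, we have $L(y)/L(v)=\rho_v\le3$, so $s(y)\le\log3+4/3<3$. The marked outcomes therefore contribute $\lesssim\varepsilon\Phi(\kappa)$ to (10).

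The same bounds on $s$ give $|b'-b|\le b\sup_y|e^{s(y)}-1|\lesssim\varepsilon\bar\kappa$. Since $\psi(z)\le(z-1)^2/z$, the single unmarked outcome contributes at most

$$\frac{(b-b')^2}{1-b'}\lesssim\varepsilon^2\bar\kappa^2\le\varepsilon\Phi(\kappa).$$

*Divergence of a split.* Under $G$, we have $\mathbb Ee^{s}=1$, and the divergence is $-\mathbb Es$. By (18) and Hoeffding's lemma, it is at most $\min\{3\kappa,(6\kappa)^2/8\}\lesssim\Phi(\kappa)$.

*Number of splits.* Consider the potential $\sum_j(n_j-k/2)^+$, where $n_j$ runs over the leaf counts of the cold-anchored components. It starts at zero and is nonnegative. Adding a leaf raises it by at most one. Disclosing a marked path cannot raise it, since $n\mapsto(n-k/2)^+$ is nondecreasing and superadditive. A split lowers it by $k/2$. So on every run, $t$ calls cause at most $2t/k\le48\varepsilon t$ splits.

By the chain rule, the record through $N\wedge n$ calls has divergence $\lesssim\varepsilon\Phi(\kappa)\,\mathbb E_G(N\wedge n)$. Equation (14) and Lemma 1 complete the proof of Theorem 2. □

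## C PROOFS OF THE COUNTEREXAMPLES

*Proof of Proposition 1.* Call one ordering. If the outcome is $1/2$, report $1/2$. Otherwise make $n-1$ more calls on it, and average all outcomes that differ from $1/2$. Given the ordering and the positions of those outcomes, they are iid with the ordering's law conditioned on $X\ne1/2$. The estimator is therefore unbiased under every law.

At the instance, an ordering returns fair bits with probability $1/n$, and otherwise always returns $1/2$. The estimator has variance $1/(4n^2)$ and expected cost below 2. A fresh outcome has variance $1/(4n)$, so (9) gives the lower bound. □

*Proof of Proposition 2.* The instance is $f(\pi,\xi)=U(\pi)\oplus V(\xi)$, where $U$ and $V$ are fair bits. We use the rectangle check from direct-sum testing (Dinur & Golubev, 2019). Draw a reference pair $(\pi_0,\xi_0)$ and define

$$a(\pi)=f(\pi,\xi_0),\qquad b(\xi)=f(\pi_0,\xi)\oplus f(\pi_0,\xi_0).$$

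Evaluate $a$, $b$, and $f$ on $n=\lceil8\log(4/\alpha)/\Delta\rceil$ fresh pairs. Accept if $f=a\oplus b$ on all of them and the sample means of $a$ and $b$ are both within $\sqrt\Delta/4$ of $1/2$. At the instance, Hoeffding's inequality bounds the probability of not accepting by $4e^{-n\Delta/8}\le\alpha$.

For an arbitrary $f$, condition on the reference pair and let $\zeta=\mathbb P(f\ne a\oplus b)$. Independence of $\pi$ and $\xi$ gives

$$m\ge\tfrac12-2\big(\mathbb Ea-\tfrac12\big)\big(\mathbb Eb-\tfrac12\big)-\zeta.$$

If $m\le1/2-\Delta$, then either $\zeta\ge\Delta/2$ or one of the two means is at least $\sqrt\Delta/2$ from $1/2$. In each case, acceptance has probability at most $e^{-n\Delta/8}\le\alpha$.

The bound for fresh procedures is Lemma 1 with $K=d(1/2,1/2-\Delta)=O(\Delta^2)$. □

*Proof of Proposition 3.* The first symbol selects one of two equally likely types. In the first, the second symbol is constant and the third is $\mathrm{Ber}(1/4)$. In the other, the second symbol is $\mathrm{Ber}(3/4)$ and the third repeats it. The verifier returns the third symbol, so $m=1/2$.

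Suppose a simulator exists. Under $G_\theta$, condition on the first symbol. Let $q$ be the success probability, and let $\delta$ be the probability that two calls sharing their second symbol return $(1,0)$. Then $0\le\delta\le q(1-q)$.

Each $\mathbb E_\theta[\delta^iq^j]$ is the probability of a pattern of answers to a fixed list of calls, so it is a polynomial in $\theta$. For a polynomial $f(q,\delta)$, put

$$\Lambda f=\frac{d}{d\theta}\mathbb E_\theta f\,\Big|_{\theta=1/2}.$$

Taking $\theta=0$ and $\theta=1$ shows that constant input forces the same constant output. The first two answers can thus disagree only if the first two inputs do. Consequently, $\mathbb E_\theta\delta$ and $\mathbb E_\theta[q(1-q)]$ are constant multiples of $\theta(1-\theta)$. Likewise,

$$\mathbb E_\theta[\delta q]=\theta(1-\theta)\{c_0(1-\theta)+c_1\theta\}\quad\text{with }c_0,c_1\ge0.$$

It follows that

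$$\Lambda q=1,\qquad\Lambda\delta=\Lambda[q(1-q)]=0,\qquad\Lambda[\delta q]\le2\,\mathbb E_{1/2}[\delta q]=\frac3{64}.\tag{19}$$

Now consider

$$f_0=(q-\tfrac14)^2(q-\tfrac34)^2+(q-\tfrac34)^2\{q(1-q)-\delta\}+(q-\tfrac14)^2\delta.$$

It is nonnegative on the feasible region and has mean zero at $\theta=1/2$. If $|f|\le Bf_0$ there for some constant $B$, then both functions $\mathbb E_\theta[Bf_0\pm f]$ are minimized at $1/2$. Hence $\Lambda f=0$.

In particular, $\Lambda$ annihilates constants and all polynomial multiples of $(q-\frac14)^2(q-\frac34)^2$. So there are numbers $w,a,b$ such that, for every polynomial $h(q)$,

$$\Lambda h=w\{h(\tfrac14)-h(\tfrac34)\}+a\,h'(\tfrac14)+b\,h'(\tfrac34).$$

Let $\chi$ be the cubic with $\chi(\frac14)=1$, $\chi(\frac34)=0$, and zero derivative at both points. The polynomial

$$\delta-\chi q(1-q)=(1-\chi)\delta-\chi\{q(1-q)-\delta\}$$

is bounded in absolute value by a multiple of $f_0$. Thus $\Lambda[\delta h]=\Lambda[\chi q(1-q)h]$ for every polynomial $h(q)$. The equalities in (19) become

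$$-\frac w2+a+b=1,\qquad\frac{3w}{16}+\frac a2=0,\qquad a=b.$$

Hence $a=3/10$, and

$$\Lambda[\delta q]=\frac14\Lambda\delta+\frac{3a}{16}=\frac9{160}>\frac3{64},$$

contradicting (19). □
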